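\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{mydef}{Definition}
\newtheorem*{problem}{Problem}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bb}{\bar{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Limits on Quantitative Resilience\\ to the Loss of a Fixed Number of Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantitative resilience compares the reach times of a system before and after it loses control authority over some actuators. We ask how large it can be made for a linear driftless system with $n$ states and $n+k$ bounded actuators, any $p$ of which may be lost. For fixed $p$ we find the optimum, with its exact leading constant, in two asymptotic regimes. With few spare actuators ($n/k\to\infty$ and $n\le k^{3/2}/2$) it is $1-(2p+o(1))/\sqrt{k}$. The best design thus pays the full price of one loss $p$ times, whereas earlier bounds only forced a price of order $\sqrt p$. With many spare actuators ($k/n\to\infty$ and $\log k=o(\sqrt n)$) the optimum is $1-(2p/\mu_p+o(1))\sqrt n/k$, where $\mu_p$ is the supremum of the mean absolute value of a sum of $p$ independent copies of a symmetric random variable of variance one. Two losses then cost $\sqrt3$ times as much as one. The optimal designs are built from finite planes. The first result also improves the lower bound of Nelson, Nguyen and Woodruff for deterministic sparse recovery when the dimension is polynomial in the inverse accuracy and much larger than the number of measurements.
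\end{abstract}

\section{Introduction}

An actuator that escapes its controller can work against the system, and the remaining actuators must spend part of their range to cancel it. Bouvier, Xu and Ornik \cite{BXO} measure the resulting delay by the \emph{quantitative resilience} $r_q\in[0,1]$, the smallest ratio of nominal to malfunctioning reach time. For a driftless system losing one actuator they obtain $r_q$ from a linear program, and they leave simultaneous losses as future work. The formula in their extension to integrators \cite{BXO2} also concerns one actuator. On the design side, Bouvier and Ornik \cite{BO} prove that $2n+1$ actuators are necessary and sufficient for $n$ states to survive one loss, but under energy bounds and with no requirement on the delay.

In this work we study the best value of $r_q$ that $N=n+k$ actuators can guarantee against any $p$ losses. It is governed by the \emph{load} $\eta$, the fraction of their range that the healthy actuators need to cancel the worst malfunction. For small loads $1-r_q\sim2\eta$.

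The load is known under other names. For $p=1$, minimizing it amounts to minimizing the off-diagonal entries of an $N\times N$ matrix with unit diagonal and rank at most $k$. Our constants for $p=1$ are therefore not new: they are those of Welch \cite{Welch} when $k\ll n$ and of Bukh and Cox \cite{BC} when $k\gg n$. For general $p$, the condition $\eta<1$ describes neighborly centrally symmetric polytopes. Linial and Novik \cite{LN} found the order of the largest feasible $p$ and related it to a Gelfand number, which equals the optimal value of $\eta/(1+\eta)$. The subspaces of Garnaev and Gluskin \cite{GG} make this number $O(\sqrt{p\log(eN/k)/k})$.

The load is also the null space constant of sparse recovery. For deterministic recovery with error factor $1+\eta$, Nelson, Nguyen and Woodruff \cite{NNW} prove a lower bound on $k$ of order $p/\eta^2+(p/\eta)\log(\eta N/p)$. For $p=1$, Alon \cite{Alon} gives the order $\log N/(\eta^2\log(1/\eta))$. When $N$ is polynomial in $1/\eta$, both bounds are $O(p/\eta^2)$. They leave open whether $p$ losses can be made to cost only about $\sqrt p$ times as much as one. To our knowledge, no exact constant was known for $p\ge2$ in either of the regimes considered here.

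We make three contributions. First, we prove that every design needs $k\ge(1-o(1))p^2/\eta^2$ when $p$ is fixed and $n/k\to\infty$, and that this is sharp if $n\le k^{3/2}/2$. Secondly, for arbitrary $p$ and $N/k$ above a universal constant, we improve the order $p/\eta^2$ by a factor $\min\{p,\log^{1/4}(N/k)\}$. Thirdly, for fixed $p$, $k/n\to\infty$ and $\log k=o(\sqrt n)$, we show that the price of $p$ losses relative to one is $p/\mu_p$, where $\mu_p$ is the value of an extremal problem for independent sums. This price is $\sqrt3$ for $p=2$, and it is always strictly below the value $\sqrt{\pi p/2}$ given by Gaussian matrices.

Section~\ref{sec:prelim} relates $r_q$ to the load, and Section~\ref{sec:opt} treats two auxiliary optimization problems. Sections~\ref{sec:few} and \ref{sec:many} bound the load with few and with many spare actuators. Section~\ref{sec:rq} deduces the optimal quantitative resilience, which Section~\ref{sec:ex} illustrates. Appendix~\ref{apx} proves the lemma behind our main construction.

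\vspace{2mm}
\emph{Notation:} We write $[N]:=\{1,\dots,N\}$ and $\|\cdot\|$ for the Euclidean norm. For $z\in\R^N$, $z_S$ is its restriction to $S\subset[N]$ and $\|z\|_{(p)}$ is the sum of its $p$ largest absolute entries. For probability vectors, $\KL(\nu'\|\nu):=\sum_i\nu_i'\log(\nu_i'/\nu_i)$. We set $\sign(0):=0$. For a prime $P$, a \emph{line} of $\F_P^2$ is an affine function $\F_P\to\F_P$, identified with its graph.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

Consider the system $\dot x=\Bb\bar u$ with $\bar u(t)\in[-1,1]^N$, where $\Bb\in\R^{n\times N}$ has rank $n$ and $k:=N-n\ge1$. When the actuators in $S\subsetneq[N]$ are lost, the dynamics become $\dot x=Bu+Cw$. Here $C$ gathers the columns indexed by $S$, $B$ gathers the others, and $w$ is the undesirable input. All inputs keep their bounds. We use the definitions of \cite{BXO}.

\begin{mydef}
The \emph{nominal} and \emph{malfunctioning reach times} of $d\in\R^n$ are
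\[
T_N^*(d):=\inf_{\bar u}\Big\{T\ge0:\int_0^T\!\Bb\bar u\,dt=d\Big\},\qquad
T_M^*(d):=\sup_w\,\inf_u\Big\{T\ge0:\int_0^T\!(Bu+Cw)\,dt=d\Big\},
\]
and the \emph{quantitative resilience} is $r_q(S):=\inf_{d\ne0}T_N^*(d)/T_M^*(d)$.
\end{mydef}

\begin{mydef}
The \emph{load} of $S$ is $\eta(S):=\max_{h\ne0}\|C^\top h\|_1/\|B^\top h\|_1\in[0,\infty]$. For $1\le p<N$ we set $\eta_p:=\max_{|S|\le p}\eta(S)$.
\end{mydef}

The next statement extends the formula of \cite[Theorem 5]{BXO} to several actuators.

\begin{prop}\label{prop:load}
If $\eta(S)<\infty$, then for every $w\in[-1,1]^S$ there is $u$ with $Bu+Cw=0$ and $\|u\|_\infty\le\eta(S)$. Moreover, $r_q(S)=\frac{1-\eta(S)}{1+\eta(S)}$ if $\eta(S)<1$, and $r_q(S)=0$ otherwise.
\end{prop}
\begin{proof}
Let $X$ and $Y$ be the images of the input cubes by $C$ and $B$. Their support functions are $\|C^\top h\|_1$ and $\|B^\top h\|_1$, so $X\subset\eta(S)Y$, which is the first claim. If $\eta(S)\ge1$, take $h\ne0$ with $\|C^\top h\|_1\ge\|B^\top h\|_1$. The input $w=-\sign(C^\top h)$ forces $\langle h,\dot x\rangle\le0$, so $T_M^*(h)=\infty$ and $r_q(S)=0$.

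Let now $\eta(S)<1$ and $Z:=\{y:y+X\subset Y\}$. Averaging inputs over time shows that $T_N^*$ is the gauge of $X+Y$, and that $T_M^*(d)\le T$ whenever $d/T\in Z$. Conversely, let $T_M^*(d)<T$ with $d\neq0$. For each constant $w$ there is $T'<T$ with $d/T'-Cw\in Y$. Since $-Cw\in Y$, convexity gives $d/T-Cw\in Y$, and so $d/T\in Z$. Hence $T_M^*$ is the gauge of $Z$, and $r_q(S)$ is the largest $r$ with $r(X+Y)+X\subset Y$. This inclusion means $(1+r)\|C^\top h\|_1\le(1-r)\|B^\top h\|_1$ for all $h$.
\end{proof}

The definition of the load also gives
\begin{equation}\label{eq:share}
\frac{\eta_p}{1+\eta_p}=\max_{h\ne0}\frac{\|\Bb^\top h\|_{(p)}}{\|\Bb^\top h\|_1}.
\end{equation}
When $\eta_p<1$, the worst value of $1-r_q$ is twice this number. Since $\|z\|_{(p)}\le p\|z\|_{(1)}$, the price of $p$ losses is at most $p$ times the price of one. We want to know how much of this factor a designer can save.

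\begin{problem}
Determine $R_p(n,k):=\sup_{\Bb}\min_{|S|\le p}r_q(S)$, where $\Bb$ ranges over the $n\times(n+k)$ matrices of rank $n$.
\end{problem}

\section{Optimization over Probability Distributions}\label{sec:opt}

Our first tool weights the actuators so that no bounded reweighting changes the geometry of $\ker\Bb$ by much. Normalizing a family of vectors by a linear map is a classical device \cite{Lewis,Forster}. We combine it with an entropy penalty, in the spirit of density increment arguments.

\begin{prop}\label{prop:reg}
Let $V\subset\R^N$ be a subspace of dimension $k\ge1$, let $\rho,\lambda\in(0,1]$ and $\Delta:=(2e/\rho)^{1/\lambda}$. There are $a_1,\dots,a_N\in\R^k$ with $V=\{(\langle a_i,v\rangle)_{i\in[N]}:v\in\R^k\}$ and a probability vector $\nu$ such that, with $M(\nu'):=\sum_i(\nu_i'+\rho/N)a_ia_i^\top$,
\begin{itemize}
\item[(i)] $M(\nu)=I$ and $0<\nu_i\le\Delta/N$ for all $i$;
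\item[(ii)] if a probability vector $\nu'$ satisfies $\nu_i'\le A\nu_i$ for all $i$, then $H:=M(\nu')-I$ satisfies
\[
\tr\big(H^2(2I+H)^{-1}\big)\le2\lambda k\log A.
\]
\end{itemize}
\end{prop}
\begin{proof}
Start from vectors $a_i$ that parametrize $V$ and satisfy $\frac1N\sum_ia_ia_i^\top=I$, so that $M(\nu')\succeq\rho I$. Let $\nu^0$ be the uniform probability vector, and let $\nu$ minimize
\[
\Phi(\nu'):=\tfrac1k\log\det M(\nu')+\lambda\KL(\nu'\|\nu^0)
\]
over the simplex. All $\nu_i$ are positive, because $t\log t$ has slope $-\infty$ at $0$. From $\Phi(\nu)\le\Phi(\nu^0)=\log(1+\rho)$ we get $\lambda\KL(\nu\|\nu^0)\le\log(2/\rho)$.

Replace each $a_i$ by $M(\nu)^{-1/2}a_i$. Then $M(\nu)=I$, and $\Phi$ only changes by a constant. The first order condition says that
\begin{equation}\label{eq:lagrange}
\|a_i\|^2/k+\lambda\log(N\nu_i)
\end{equation}
does not depend on $i$. Its average under $\nu$ is at most $1+\log(2/\rho)$, which gives (i).

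Since \eqref{eq:lagrange} is constant, $\lambda\sum_i(\nu_i'-\nu_i)\log(N\nu_i)=-\frac1k\tr H$. Therefore
\[
0\le\Phi(\nu')-\Phi(\nu)=\tfrac1k\big(\log\det(I+H)-\tr H\big)+\lambda\KL(\nu'\|\nu).
\]
We have $\KL(\nu'\|\nu)\le\log A$, and $t-\log(1+t)=\int_0^t\frac{s\,ds}{1+s}\ge\frac{t^2}{2(2+t)}$ for $t>-1$. Applying this to the eigenvalues of $H$ gives (ii).
\end{proof}

The second problem provides the constant for many spare actuators.

\begin{mydef}
A random variable $\xi$ is \emph{admissible} if it is symmetric and $\E\xi^2=1$. With $\xi_1,\xi_2,\dots$ independent copies of $\xi$, we set $\mu_p:=\sup\E|\xi_1+\dots+\xi_p|$, the supremum being over admissible $\xi$.
\end{mydef}

To an admissible $\xi$ we attach the odd function $\theta(a):=\E\sign(a+\xi_2+\dots+\xi_p)$ and the number $\vartheta:=(\E\,\theta(\xi)^2)^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:theta}
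\E|\xi_1+\dots+\xi_p|=p\,\E[\xi\theta(\xi)]\le p\vartheta.
\end{equation}

\begin{prop}\label{prop:mu}
We have $\mu_1=1$, $\mu_2=2/\sqrt3$, and $\sqrt{2p/\pi}<\mu_p\le\sqrt{2p/\pi}+p^{1/4}$ for all $p$.
\end{prop}
\begin{proof}
The value of $\mu_1$ is clear. For $\mu_2$ we use the classical quantile argument \cite{Moriguti}. If $Q$ is the quantile function of $|\xi|$, then $\E|\xi_1+\xi_2|=\E\max\{|\xi_1|,|\xi_2|\}=\int_0^12tQ(t)\,dt\le2/\sqrt3$, with equality for uniform $\xi$.

Let $\xi$ be Gaussian. Then \eqref{eq:theta} is strict, as $\theta$ is bounded. The variable $\theta(\xi)/\vartheta$ is admissible, so $\mu_p\ge\E\big[\sign(\sum_t\xi_t)\sum_t\theta(\xi_t)/\vartheta\big]=p\vartheta>\sqrt{2p/\pi}$.

Finally, let $\xi$ be admissible, $\Sigma_j:=\xi_1+\dots+\xi_j$, and let $\Pi$ be an independent Poisson variable of mean $p$. Then $\E\cos(t\Sigma_\Pi)=\exp(-p\,\E(1-\cos t\xi))\ge\exp(-pt^2/2)$. The identity $|y|=\frac2\pi\int_0^\infty t^{-2}(1-\cos ty)\,dt$ yields $\E|\Sigma_\Pi|\le\sqrt{2p/\pi}$. It remains to note that $\E(\Sigma_\Pi-\Sigma_p)^2=\E|\Pi-p|\le\sqrt p$.
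\end{proof}

\section{Systems with Few Spare Actuators}\label{sec:few}

The bound of order $p/\eta^2$ in \cite{NNW}, which builds on an argument of Gluskin, draws $p$ random coordinates with random signs. Their effects on a typical healthy actuator partly cancel, leaving a factor $\sqrt p$. We look instead at the rare healthy actuators on which all the effects have the same sign. Proposition~\ref{prop:reg} will show that the controller cannot relieve these actuators by shifting the effort elsewhere. To cover large $p$, we split the lost actuators into $g$ groups of size $s$.

\begin{theorem}\label{thm:few}
There is a universal constant $K$ with the following property. Let $p=gs<N$ with $g,s$ positive integers, and let $\delta\in(0,1/2]$. If $\log(N/k)\ge Kg^4/\delta^3$, then every $\Bb$ of rank $n$ satisfies
\[
\eta_p\ge(1-\delta)\,g\sqrt{s/k}.
\]
\end{theorem}
\begin{proof}
Write $\eta:=\eta_p$ and $\beta:=\sqrt{s/k}$, so that $p/k=g\beta^2$. We may assume $\eta\le g\beta$. By Proposition~\ref{prop:load}, $\ker\Bb$ then projects onto any $p$ coordinates, so $p\le k$. Set
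\[
\tau:=\frac\delta7,\quad \kappa:=\frac{\tau}{2(2g)^g},\quad L:=\frac{g8^g}{\tau\kappa},\quad \rho:=\frac{\tau^2}{2g^2},\quad \lambda:=\frac{\tau^2}{36g^2\log L},
\]
and apply Proposition~\ref{prop:reg} to $V=\ker\Bb$. We have $\log(\Delta L^4)=O\big(g^3\delta^{-2}\log^2(g/\delta)\big)=O(g^4/\delta^3)$. A large enough $K$ therefore ensures
\begin{equation}\label{eq:N}
N\ge\Delta L^4k.
\end{equation}
Let $J:=\{i:\|a_i\|^2\le(1+\tau)k\}$. Since $\sum_i\nu_i\|a_i\|^2\le k$, Markov's inequality gives $\nu(J)\ge\tau/2$.

\emph{Step 1: a random malfunction.} Let $m\in\{1,g\}$. For $t\in[m]$ and $l\in[s]$, draw independently an index $j_{tl}$ with law $\nu$ and a uniform sign $\epsilon_{tl}$. Let $S$ be the set of indices drawn. By Proposition~\ref{prop:load} we can select $\bar u\in\ker\Bb$ with $|\bar u_i|\le1$ on $S$, $|\bar u_i|\le\eta$ outside $S$, and $\bar u_{j_{tl}}=\epsilon_{tl}$ whenever $j_{tl}$ is drawn only once. Write $\bar u_i=\langle a_i,v\rangle$, and define
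\[
y_t:=\frac1{\sqrt{sk}}\sum_{l=1}^s\epsilon_{tl}\,a_{j_{tl}},\qquad \xi_t(i):=\langle a_i,y_t\rangle .
\]
Then $\E\,y_ty_t^\top\preceq I/k$. For fixed $i$, the variables $\xi_t(i)$ are independent, identically distributed and symmetric, with $\E\,\xi_t(i)^2\le\|a_i\|^2/k$. In particular $\sum_i\nu_i\E\,\xi_t(i)^2\le1$. Put
\[
\alpha_0:=\nu(J),\qquad \alpha_j:=\sum_{i\in J}\nu_i\big(\E|\xi_1(i)|\big)^j\quad\text{for }j\ge1.
\]

\emph{Step 2: selecting the actuators on which the signs agree.} Omitting the argument $i$, let
\[
\Pi_t^\pm:=\prod_{l=t}^m(|\xi_l|\pm\xi_l),\qquad \phi_t:=\mathbf 1_J\cdot\frac{\Pi_{t+1}^++\Pi_{t+1}^-}{2}\prod_{l<t}|\xi_l|\ \ge0 .
\]
The function $\phi_t$ does not depend on the draws of group $t$. Iterating the identity
\[
\Pi_t^+-\Pi_t^-=|\xi_t|(\Pi_{t+1}^+-\Pi_{t+1}^-)+\xi_t(\Pi_{t+1}^++\Pi_{t+1}^-)
\]
gives $\sum_t\xi_t\phi_t=\mathbf 1_J(\Pi_1^+-\Pi_1^-)/2$. By independence,
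\begin{equation}\label{eq:phi}
\sum_i\nu_i\,\E\Big|\sum_t\xi_t(i)\phi_t(i)\Big|\le\alpha_m,\qquad \sum_i\nu_i\,\E\phi_t(i)=\alpha_{m-1},\qquad \E\phi_t(i)^2\le8^{g-1}.
\end{equation}
Let $\psi_t(i)$ be the point of $[1/L,L]$ nearest to $\phi_t(i)$. Since $|\psi_t-\phi_t|\le(1+\phi_t^2)/L$,
\begin{equation}\label{eq:clip}
\E|\psi_t(i)-\phi_t(i)|\le8^g/L=\tau\kappa/g.
\end{equation}
Set $\zeta_i:=\sum_t\xi_t(i)\psi_t(i)$. We will bound $G:=\E\sum_i\nu_i\zeta_i\bar u_i$ from both sides.

\emph{Step 3: upper bound on $G$.} As $\xi_t$ is independent of $\psi_t-\phi_t$, \eqref{eq:phi} and \eqref{eq:clip} give $\sum_i\nu_i\E|\zeta_i|\le\alpha_m+m\tau\kappa/g$. We also have $\sum_i\nu_i\E\zeta_i^2\le m^2L^2$, and $\nu(S)\le p\Delta/N\le g\beta^2/L^4$ by \eqref{eq:N}. By the Cauchy--Schwarz inequality, the indices in $S$ contribute at most $m\beta\sqrt g/L\le m\beta\tau\kappa$ to $G$. Hence
\begin{equation}\label{eq:up}
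G\le\eta\,(\alpha_m+m\tau\kappa/g)+m\beta\tau\kappa.
\end{equation}

\emph{Step 4: lower bound on $G$.} Let $c_t:=\sum_i\nu_i\psi_t(i)$ and $\nu_i^t:=\nu_i\psi_t(i)/c_t\le L^2\nu_i$. With $H_t:=M(\nu^t)-I$ and $Q:=\frac\rho N\sum_ia_ia_i^\top\preceq I$, we have
\begin{equation}\label{eq:split}
\sum_i\nu_i\xi_t(i)\psi_t(i)\bar u_i=c_t\big(v^\top y_t+v^\top H_ty_t-v^\top Qy_t\big).
\end{equation}
Let $\E_t$ be the expectation over group $t$ with the other groups fixed. Both $c_t$ and $H_t$ are constant under $\E_t$, while $v$ is not. We treat the three terms in turn.

The index $j_{tl}$ is drawn more than once with conditional probability at most $p\Delta/N\le L^{-4}\le\tau/2$. Thus $\E_t\,v^\top y_t\ge(1-\tau)\beta$.

The matrix $2I+H_t=M(\nu)+M(\nu^t)$ is a combination of the $a_ia_i^\top$ whose weights sum to at most $4$. By \eqref{eq:N}, each weight is at most $4/k$. For every outcome we therefore have $v^\top(2I+H_t)v\le4\eta^2+4p/k\le8g^2\beta^2$. On the other hand, Proposition~\ref{prop:reg}(ii) gives
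\[
\E_t\big\|(2I+H_t)^{-1/2}H_ty_t\big\|^2\le\tfrac1k\tr\big(H_t^2(2I+H_t)^{-1}\big)\le4\lambda\log L=\frac{\tau^2}{9g^2}.
\]
By the Cauchy--Schwarz inequality, $\E_t|v^\top H_ty_t|\le\tau\beta$.

Similarly, $v^\top Qv\le\rho(\eta^2+p/N)\le\tau^2\beta^2$ and $\E_t\,y_t^\top Qy_t\le1$, so $\E_t|v^\top Qy_t|\le\tau\beta$.

By \eqref{eq:phi} and \eqref{eq:clip}, $\E c_t\ge\alpha_{m-1}-\tau\kappa$. Summing \eqref{eq:split} over $t$ now yields
\begin{equation}\label{eq:low}
G\ge(1-3\tau)\,m\beta\,(\alpha_{m-1}-\tau\kappa).
\end{equation}

\emph{Step 5: comparison.} Whenever $\alpha_{m-1}\ge\kappa$, \eqref{eq:up} and \eqref{eq:low} imply
\begin{equation}\label{eq:key}
(1-5\tau)\,m\beta\le\eta\Big(\frac{\alpha_m}{\alpha_{m-1}}+\frac{m\tau}g\Big).
\end{equation}
Since $\alpha_0\ge\tau/2\ge\kappa$, this applies with $m=1$. Together with $\eta\le g\beta$, it gives $\alpha_1/\alpha_0\ge(1-6\tau)/g\ge1/(2g)$. By Jensen's inequality, $\alpha_{g-1}\ge\alpha_0(\alpha_1/\alpha_0)^{g-1}\ge\kappa$, so \eqref{eq:key} also applies with $m=g$. The definition of $J$ gives $\alpha_g\le(1+\tau)\alpha_{g-1}$. Hence $\eta\ge\frac{1-5\tau}{1+2\tau}\,g\beta\ge(1-\delta)g\beta$.
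\end{proof}

With $s=1$, Theorem~\ref{thm:few} reads $\eta_p\ge(1-\delta)p/\sqrt k$. Larger groups give a bound for every $p$.

\begin{cor}\label{cor:all}
There are universal constants $c,K'>0$ such that, if $N\ge K'k$ and $1\le p<N$, every $\Bb$ of rank $n$ satisfies $k\,\eta_p^2\ge c\,p\min\{p,\log^{1/4}(N/k)\}$.
\end{cor}
\begin{proof}
Take $K':=e^{8K}$, $\delta:=1/2$, $g:=\min\{p,\lfloor(\log(N/k)/(8K))^{1/4}\rfloor\}$ and $s:=\lfloor p/g\rfloor\ge p/(2g)$. Then $k\eta_p^2\ge k\eta_{gs}^2\ge gp/8$.
\end{proof}

\begin{remark}
Suppose that $k$ linear measurements recover every $z\in\R^N$ with $\ell_1$ error at most $(1+\varepsilon)(\|z\|_1-\|z\|_{(p)})$. As observed in \cite{NNW}, the decoder returns $0$ on the kernel of the measurements. Any $N-k$ independent vectors of this kernel are thus the rows of a matrix with $\eta_p\le\varepsilon$. If $N\ge K'k$, it follows that $k\ge c\,\varepsilon^{-2}p\min\{p,\log^{1/4}(N/k)\}$.
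\end{remark}

The matching design is a standard incoherent system, a variant of the Steiner frames of \cite{FMT}.

\begin{prop}\label{prop:steiner}
Let $P>p$ be an odd prime with $P^2\le k$ and $N\le P^3$. Then some $\Bb$ of rank $n$ satisfies $\eta_p\le p/(P-p)$.
\end{prop}
\begin{proof}
Let $\chi$ be the Legendre symbol. To a line $\ell$ of $\F_P^2$ and $c\in\F_P$ associate the vector of $\R^{P^2}$ equal to $\chi(t+c)$ at $(t,\ell(t))$ and to $0$ off $\ell$. These $P^3$ vectors have squared norm $P-1$. Their pairwise scalar products lie in $[-1,1]$, because distinct lines share at most one point and $\sum_t\chi(t+c)\chi(t+c')=-1$ for $c\ne c'$. The Gram matrix of $N$ of them has rank at most $k$, so we can choose the rows of $\Bb$ in its kernel. Each $z$ in this kernel satisfies $(P-1)|z_j|\le\|z\|_1-|z_j|$ for all $j$. Thus $\|z\|_{(p)}\le p\|z\|_1/P$, and \eqref{eq:share} concludes.
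\end{proof}

\section{Systems with Many Spare Actuators}\label{sec:many}

When $k\gg n$, the controller has enough freedom to profit from cancellations between lost actuators. We first show that $\mu_p$ limits this profit.

\begin{theorem}\label{thm:manylow}
For $1\le p\le n$, every $\Bb$ of rank $n$ satisfies $\displaystyle\eta_p\ge\Big(1-\frac{p-1}n\Big)\frac p{\mu_p}\,\frac{\sqrt n}N$.
\end{theorem}
\begin{proof}
The load is invariant under a linear change of state coordinates. By Lewis's theorem \cite{Lewis}, after such a change the columns of $\Bb$ are $\lambda_ib_i$, with $\|b_i\|=1$, $\lambda_i\ge0$ and $\sum_i\lambda_ib_ib_i^\top=I$. It follows that $\lambda_i\le1$ and $\sum_i\lambda_i=n$.

Draw independently $j_1,\dots,j_p$ with law $(\lambda_i/n)_i$ and uniform signs $\epsilon_t$. Let $z:=\Bb^\top\sum_t\epsilon_tb_{j_t}$. For each $i$, the variables $\sqrt n\,\epsilon_t\langle b_i,b_{j_t}\rangle$ are independent copies of an admissible variable. Hence $\E\|z\|_1\le\sum_i\lambda_i\mu_p/\sqrt n=\mu_p\sqrt n$.

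On the other hand, $\|z\|_{(p)}$ is at least the sum of $\epsilon_tz_{j_t}$ over the $t$ such that $j_t$ is drawn only once. Given $j_t$, this event has probability at least $1-(p-1)/n$. The average of $\epsilon_tz_{j_t}$ over the signs is $\lambda_{j_t}$, and $\E\lambda_{j_t}=\sum_i\lambda_i^2/n\ge n/N$. So $\E\|z\|_{(p)}\ge(1-\frac{p-1}n)\,pn/N$, and \eqref{eq:share} concludes.
\end{proof}

To approach equality, the scalar products of a typical column with \emph{every} choice of $p$ columns should behave like independent copies of a nearly extremal $\xi$. We achieve this with three nested finite planes. The top plane makes all choices of $p$ columns typical, the middle plane selects the magnitude of $\xi$, and the bottom plane assigns the right number of states to each magnitude.

Fix $p$ and an admissible $\xi$ with finitely many values, none of them $0$. For each value $a$ of $|\xi|$ we have $\theta(a)=\mathbb P(-a<\xi_2+\dots+\xi_p\le a)>0$, since the terms can alternate between $a$ and $-a$. For a prime $D$, assign to each $\beta\in\F_D$ a value $a_\beta$ of $|\xi|$, so that the law of $a_\beta$ for uniform $\beta$ tends to that of $|\xi|$ as $D\to\infty$. Let $D_\beta$ be the least prime not smaller than $D\theta(a_\beta)$. Then $D_\beta\le D$, and $D_\beta\sim D\theta(a_\beta)$ uniformly in $\beta$ by the prime number theorem. For a prime $P\ge D$, set $W:=PD^2$ and
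\[
\Omega:=\big\{(\alpha,\alpha',\beta,\beta',\gamma,\gamma'):\ \alpha,\alpha'\in\F_P,\ \ \beta,\beta'\in\F_D,\ \ \gamma,\gamma'\in\F_{D_\beta}\big\}.
\]
The ratio $|\Omega|/W^2=D^{-3}\sum_\beta D_\beta^2$ is at most $1$, does not depend on $P$, and tends to $\vartheta^2$ as $D\to\infty$.

\begin{mydef}
Draw independently and uniformly a \emph{top line} $\ell$ of $\F_P^2$, a \emph{middle line} $\ell_\alpha$ of $\F_D^2$ for each $\alpha$, and a \emph{bottom line} $\ell_{\alpha\beta}$ of $\F_{D_\beta}^2$ for each $(\alpha,\beta)$. A \emph{nested vector} $y\in\R^\Omega$ has independent uniform signs at the coordinates $(\alpha,\ell(\alpha),\beta,\ell_\alpha(\beta),\gamma,\ell_{\alpha\beta}(\gamma))$, and is zero elsewhere.
\end{mydef}

The support of $y$ has at most $W$ elements. It contains a given coordinate with probability $1/(PDD_\beta)\ge1/W$. The following lemma, proved in Appendix~\ref{apx}, says that a large population of nested vectors can nearly cancel $p$ of them.

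\begin{lemma}\label{lem:nested}
There are numbers $\varepsilon_D$, independent of $P$ and tending to $0$ as $D\to\infty$, with the following property. With probability at least $1-\exp(-P/(18p^3D^6))$, independent nested vectors $y^1,\dots,y^p$ satisfy
\[
\langle y^1+\dots+y^p,h\rangle\le W\,\E_y|\langle y,h\rangle|+\varepsilon_D\sqrt W\,\|h\|\qquad\text{for all }h\in\R^\Omega.
\]
\end{lemma}

A small dense perturbation of the columns absorbs the error term.

\begin{theorem}\label{thm:manyup}
Fix $p$. If $N/n\to\infty$ and $\log N=o(\sqrt n)$, there are matrices $\Bb\in\R^{n\times N}$ of rank $n$ with $\displaystyle\eta_p\le(1+o(1))\frac p{\mu_p}\,\frac{\sqrt n}N$.
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1)$. By approximation in mean square, choose $\xi$ as above with $\E|\xi_1+\dots+\xi_p|\ge(1-\varepsilon)\mu_p$. Then fix $D$ so large that $\varepsilon_D\le\varepsilon^2$ and $|\Omega|/W^2\ge(1-\varepsilon)^2\vartheta^2$. Let $P\ge D$ be the least prime for which $|\Omega|\ge n$. The hypotheses force $n\to\infty$, so $|\Omega|\sim n$ and both $P$ and $W$ are of order $\sqrt n$. By \eqref{eq:theta},
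\begin{equation}\label{eq:W}
W\le\frac{1+o(1)}{(1-\varepsilon)^2}\,\frac p{\mu_p}\sqrt n.
\end{equation}

Let $b:=y+\varepsilon W^{-1/2}\sigma$, where $y$ is a nested vector and $\sigma$ is independent and uniform in $\{-1,1\}^\Omega$. Let the columns $b_1,\dots,b_N$ of $\Bb$ be independent copies of $b$, and set $F(h):=W\,\E|\langle b,h\rangle|$. Khintchine's inequality \cite{Szarek} states that $\E|\langle\sigma,h\rangle|\ge\|h\|/\sqrt2$. Given the support $\Gamma$ of $y$, it also shows that the mean of $|\langle y,h\rangle|$ is at least $\|h_\Gamma\|_1/\sqrt{2W}$. With Jensen's inequality we obtain
\begin{equation}\label{eq:F}
F(h)\ge W\,\E|\langle y,h\rangle|\ge\frac{\|h\|_1}{\sqrt{2W}}\qquad\text{and}\qquad F(h)\ge\varepsilon\sqrt{W/2}\,\|h\|.
\end{equation}

There are at most $(2N)^p$ choices of $p$ distinct columns with signs, and $\log N=o(P)$. By Lemma~\ref{lem:nested} and a union bound, with probability tending to $1$ we have for all $h$
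\begin{equation}\label{eq:top}
\|\Bb^\top h\|_{(p)}\le F(h)+\varepsilon^2\sqrt W\|h\|+\frac{p\varepsilon}{\sqrt W}\|h\|_1\le\big(1+\sqrt2(p+1)\varepsilon\big)F(h).
\end{equation}
The symmetrization and contraction inequalities \cite[Chapter 11]{BLM} give, with independent signs $\epsilon_i$,
\begin{equation}\label{eq:emp}
\E\sup_{\|h\|\le1}\Big(\E|\langle b,h\rangle|-\frac1N\|\Bb^\top h\|_1\Big)\le\frac2N\,\E\Big\|\sum_i\epsilon_ib_i\Big\|\le2\sqrt{\frac{\E\|b\|^2}N}.
\end{equation}
The supremum is nonnegative and $\E\|b\|^2\le2W$. With probability at least $1/2$ the supremum is thus at most $4\sqrt{2W/N}$, and then \eqref{eq:F} gives for all $h$
\begin{equation}\label{eq:total}
\|\Bb^\top h\|_1\ge\Big(1-\frac{8W}{\varepsilon\sqrt N}\Big)\frac NWF(h)=(1-o(1))\frac NWF(h).
\end{equation}
Some $\Bb$ satisfies both \eqref{eq:top} and \eqref{eq:total}, and its rows are independent by \eqref{eq:total}. Keep $n$ of these rows. For the resulting matrix, \eqref{eq:share} is at most $(1+\sqrt2(p+1)\varepsilon+o(1))W/N$. This tends to $0$, so the same bound holds for $\eta_p$. We conclude by \eqref{eq:W}, since $\varepsilon$ was arbitrary.
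\end{proof}

\section{Optimal Quantitative Resilience}\label{sec:rq}

Our lower and upper bounds on the load match in both regimes.

\begin{theorem}\label{thm:main}
Fix $p\ge1$.
\begin{itemize}
\item[(i)] If $n/k\to\infty$ and $n\le k^{3/2}/2$, then $\displaystyle 1-R_p(n,k)\sim\frac{2p}{\sqrt k}$.
\item[(ii)] If $k/n\to\infty$ and $\log k=o(\sqrt n)$, then $\displaystyle 1-R_p(n,k)\sim\frac{2p}{\mu_p}\,\frac{\sqrt n}k$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:load}, $1-R_p(n,k)\sim2\inf_{\Bb}\eta_p$ whenever this infimum tends to $0$. In case (i), Theorem~\ref{thm:few} with $g=p$ and $s=1$ gives $\eta_p\ge(1-o(1))p/\sqrt k$. The hypotheses force $k\to\infty$. The largest prime $P\le\sqrt k$ thus satisfies $P\sim\sqrt k$ and eventually $N\le P^3$, so Proposition~\ref{prop:steiner} gives the matching bound. In case (ii) we have $N\sim k$, and Theorems~\ref{thm:manylow} and \ref{thm:manyup} apply.
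\end{proof}

The relative price $(1-R_p)/(1-R_1)$ of $p$ losses therefore tends to $p$ in regime (i), which is the largest value that \eqref{eq:share} allows. In regime (ii) it tends to $p/\mu_p$, which for large $p$ is asymptotic to $\sqrt{\pi p/2}$ by Proposition~\ref{prop:mu}.

\section{Numerical Examples}\label{sec:ex}

With $P=11$, Proposition~\ref{prop:steiner} gives a system with $1210$ states and $121$ spare actuators. It has $r_q\ge9/11$ after any single loss and $r_q\ge7/11$ after any two. Theorem~\ref{thm:main} shows that this family becomes optimal as $P\to\infty$, but it makes no claim at such a small size.

In regime (ii), a natural competitor is a matrix with independent standard Gaussian entries. Estimate \eqref{eq:emp}, applied with both signs, gives $\|\Bb^\top h\|_1\sim\sqrt{2/\pi}\,N\|h\|$ uniformly in $h$, with probability tending to $1$. By Gaussian concentration and a union bound, all signed sums of $p$ columns have norm $(1+o(1))\sqrt{pn}$. The load is therefore asymptotic to $\sqrt{\pi p/2}\,\sqrt n/N$, which by Proposition~\ref{prop:mu} is optimal for no fixed $p$. The table lists the limiting loads, in units of the optimal load for one loss. The bound for $p=3$ comes from taking for $\xi$ a uniform sign.

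\begin{center}
\begin{tabular}{l|ccc}
\hline\hline
Design & $p=1$ & $p=2$ & $p=3$\\ \hline
Optimal, regime (i) & $1$ & $2$ & $3$\\
Optimal, regime (ii) & $1$ & $\sqrt3\approx1.732$ & $\le2$\\
Gaussian, regime (ii) & $1.253$ & $1.772$ & $2.171$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion and Future Work}

For a fixed number of lost actuators, we determined to leading order how close to $1$ the quantitative resilience of a driftless system can be brought in the two regimes of Theorem~\ref{thm:main}. With few spare actuators the losses add up. With many they partly cancel, by an amount that is decided by an extremal problem for independent sums.

Three questions remain open. We do not know the constant when $k/n$ has a finite positive limit. We have computed $\mu_p$ only for $p\le2$. Finally, the exponent $1/4$ in Corollary~\ref{cor:all} is not claimed to be sharp, and the upper bound of \cite{GG} leaves room for the exponent $1$.

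\appendix
\section{Proof of Lemma~\ref{lem:nested}}\label{apx}

Throughout, $o(1)$ refers to $D\to\infty$ with $p$ and $\xi$ fixed. It is uniform in $P\ge D$ and in everything on which we condition. For $\omega\in\Omega$ let $\beta(\omega)$ be its third entry, and define
\[
[y,y']:=\sum_\omega a_{\beta(\omega)}\,y_\omega y'_\omega,\qquad f(y):=\sign\Big(\sum_{t=1}^p[y,y^t]\Big),\qquad v:=\sum_{t=1}^py^t-W\,\E_y[f(y)\,y].
\]
Up to scaling, $f(y)$ is the input given to a healthy actuator $y$, and $v$ is what remains uncancelled. Since $|f|\le1$, it suffices to prove $\|v\|^2\le o(1)W$ with the stated probability.

If $\omega$ lies in the support of no $y^t$, then changing the sign of $y_\omega$ leaves $f(y)$ unchanged, so $v_\omega=0$. For all $\omega$ we have $|v_\omega|\le p+D/D_{\beta(\omega)}=O(1)$. It is thus enough to show $\|v\|_1\le o(1)W$. From now on we condition on the top lines $\ell^1,\dots,\ell^p$ of $y^1,\dots,y^p$, some of which may coincide.

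\emph{Step 1: reduction to one coordinate.} Call $\alpha\in\F_P$ exceptional if two different lines among the $\ell^t$ agree at $\alpha$. There are at most $p^2$ such values, and their coordinates contribute $O(D^2)=o(1)W$ to $\|v\|_1$. To obtain $\E\|v\|_1\le o(1)W$, it suffices by symmetry to fix $y^1$ and a coordinate $\omega=(\alpha,\alpha',\beta,\beta',\gamma,\gamma')$ of its support with $\alpha$ not exceptional, and to prove $\E|v_\omega|=o(1)$.

Let $\Theta:=\E_y[f(y)\mid y_\omega=y^1_\omega]$. Since $f$ is odd, $W\,\E_y[f(y)y_\omega]=y^1_\omega\,\Theta D/D_\beta$. With probability at least $1-p/D$, the coordinate $\omega$ is in the support of no other $y^t$, and then $|v_\omega|=|1-\Theta D/D_\beta|$. As $D_\beta\sim D\theta(a_\beta)$, we only need
\begin{equation}\label{eq:var}
\E\big(\Theta-\theta(a_\beta)\big)^2=o(1).
\end{equation}

\emph{Step 2: proof of \eqref{eq:var}.} Let $y$ and $\tilde y$ be independent nested vectors, both conditioned to equal $y^1_\omega$ at $\omega$. Then $\E\Theta=\E f(y)$ and $\E\Theta^2=\E f(y)f(\tilde y)$. The lines of $y$ and $\tilde y$ through $\omega$ have independent uniform slopes. Hence, with probability $1-o(1)$:
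\begin{itemize}
\item the slopes of the top lines of $y$ and $\tilde y$ differ from each other and from those of all the $\ell^t$;
\item the middle lines of $y,\tilde y,y^1$ at $\alpha$ have distinct slopes, and so do their bottom lines at $(\alpha,\beta)$.
\end{itemize}
Fix such $y$ and $\tilde y$. Their supports meet that of $y^1$ only at $\omega$, so $[y,y^1]=[\tilde y,y^1]=a_\beta$.

Let $t\ge2$. The line $\ell^t$ meets the top lines of $y$ and $\tilde y$ at single abscissas $\alpha_1$ and $\alpha_2$. For $\beta_1,\beta_2\in\F_D$, consider the event that the middle lines of $y^t$ and $y$ at $\alpha_1$ agree exactly at $\beta_1$, while those of $y^t$ and $\tilde y$ at $\alpha_2$ agree exactly at $\beta_2$.

If $\ell^t\ne\ell^1$, then $\ell^t$ misses $(\alpha,\alpha')$, which is the only common point of the top lines of $y$ and $\tilde y$. So $\alpha_1\ne\alpha_2$, the two middle lines of $y^t$ are independent, and each event has probability $(D-1)^2/D^4$.

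If $\ell^t=\ell^1$, then $\alpha_1=\alpha_2=\alpha$, and the middle lines of $y$ and $\tilde y$ at $\alpha$ agree only at $\beta$. When $\beta,\beta_1,\beta_2$ are distinct, exactly one line passes through the two prescribed points, and it is neither of these two middle lines. The event then has probability $1/D^2$.

In both cases, up to $o(1)$ in total variation, $(\beta_1,\beta_2)$ is well defined and uniform, and $(\alpha_1,\beta_1)\ne(\alpha_2,\beta_2)$. At each of these two pairs, the bottom line of $y^t$ meets its counterpart exactly once with probability $1-o(1)$. The signs of $y^t$ at the two resulting coordinates are independent and uniform. Hence the law of $([y,y^t],[\tilde y,y^t])$ is within $o(1)$ of that of two independent copies of $\xi$. Since $y^2,\dots,y^p$ are independent, $\E f(y)=\theta(a_\beta)+o(1)$ and $\E f(y)f(\tilde y)=\theta(a_\beta)^2+o(1)$. This proves \eqref{eq:var}.

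\emph{Step 3: concentration.} Given the top lines, $v$ is a function of $pP$ independent blocks. Block $(t,\alpha)$ consists of the middle line, the bottom lines and the signs of $y^t$ at $\alpha$. Whatever the blocks are, $v$ vanishes outside the set $\Omega'$ of coordinates whose first two entries form a point of some top line $\ell^j$.

Changing block $(t,\alpha)$ changes $y^t$ by at most $2D^2$ in $\|\cdot\|_1$. It changes $f(y)$ by at most $2$, and only if the top line of $y$ passes through $(\alpha,\ell^t(\alpha))$, an event of probability $1/P$. Given this event, that line shares on average at most two points with each $\ell^j$, so the support of $y$ has on average at most $2pD^2$ elements in $\Omega'$. Altogether $\|v\|_1$ changes by at most $2D^2+4pD^2W/P\le6pD^4$.

The bounded differences inequality \cite[Theorem 6.2]{BLM} states that a function of $m$ independent variables, each affecting it by at most $c$, exceeds its mean by more than $r$ with probability at most $\exp(-2r^2/(mc^2))$. Taking $r=W/D$, we get $\|v\|_1\le\E\|v\|_1+W/D=o(1)W$ with probability at least $1-\exp(-P/(18p^3D^6))$. This holds for every choice of the top lines, which proves the lemma. \hfill$\blacksquare$

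\end{document}
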